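# A Short Convergence Proof for a Stochastic Approximation Method on a Single Flight Leg with Discrete Demand Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kunnumkal and Topaloglu gave a stochastic approximation method that learns the protection levels for a single flight leg from samples of integer demands. They proved that its iterates approach the optimal protection levels with probability one. We give a simpler proof under the same assumptions, allowing random step sizes and multiple optimal protection levels. One complementary slackness inequality identifies the mean step direction as a subgradient. Convergence then follows on each sample path from a scalar recursion that can be iterated directly. The only limit theorem that we use is the convergence of martingales with bounded second moments.

## 1 Introduction

An airline that sells the seats on a flight to successive fare classes must decide how many seats to hold back for the classes still to come. These quantities are the protection levels. Kunnumkal and Topaloglu (2007), henceforth KT, learn them from demand samples. Their method keeps a real-valued estimate for each fare class, computes a step direction from the rounded estimates of the later classes, and truncates each update to keep the rounded estimates nested. Their main result, Proposition 5 in their manuscript, states that the distance from each estimate to the set of optimal protection levels tends to zero with probability one (w.p.1).

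The proof in KT verifies a subgradient recursion through six cases and transfers it to the sampled directions by a second induction. Two further lemmas, with three cases each, control the truncation. The proof then applies a supermartingale convergence theorem to the squared distance, and identifies the limit by extracting two successive subsequences.

In this paper, we keep the backward induction over the fare classes used by KT and replace the steps inside it. Three observations make this possible.

First, the number of seats sold and the marginal value computed by the method satisfy complementary slackness. This gives the subgradient inequality against all comparison points at once, directly for the sampled directions.

Second, the accumulated noise converges whether or not the estimates for the later classes are correct. We can therefore fix a sample path before examining the truncation. KT condition their one-step inequality on the past, which leads them to predict the next truncation level one iteration ahead. On a fixed path, no such prediction is needed.

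Third, the mean step toward the optimal set is bounded away from zero outside that set. We can therefore work with the distance itself instead of its square. The resulting recursion gives the limit zero directly, with no supermartingale inequality or subsequences.

Section 2 credits the ideas that we borrow. Sections 3 and 4 state the problem and the method, and Section 5 contains the proof.

## 2 Review of Other Related Literature

The structure of the seat allocation problem is classical; see Brumelle and McGill (1993) and Talluri and van Ryzin (2004). Stochastic approximation for protection levels goes back to van Ryzin and McGill (2000), who use different step directions. Kunnumkal and Topaloglu (2008) study a related method for base stock levels with continuous demands. Huh and Rusmevichientong (2014) bound the average cost of a gradient method for sequentially convex problems, including capacity allocation. Bhandari and Russo (2019) give a general explanation for the absence of suboptimal stationary points in differentiable problems such as the base stock problem. These results do not cover the rounded and truncated iteration considered here, for which we know of no convergence proof other than that of KT.

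Our tools are standard. Recursions that involve the maximum of a vanishing term and a decreasing term appear in Dvoretzky (1956). Multiplying the noise by a sign and treating such a recursion path by path is the idea behind the proof of Dvoretzky's theorem by Derman and Sacks (1959), and Section 5.2 adapts it. Law, Walton and Yang (2022) also exploit a drift that does not vanish near the optimum, in their case to obtain concentration bounds. The conclusion of Lemma 1 below is that of Lemma 2 and Appendix A in KT, while its proof is the usual argument for subgradients of an infimal convolution; see Rockafellar (1970) for background. We prove everything that we need from these sources.

## 3 Problem Formulation

The flight has a positive integer capacity $c$. Fare classes $1,\ldots,n$ arrive in this order and pay $0<r_1\le\ldots\le r_n$. The components of the demand vector $D=(D_1,\ldots,D_n)$ are independent and take nonnegative integer values. Starting from $V_{n+1}=0$, the value functions on $[0,c]$ are

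$$
v_j(x,d_j)=\max_{0\le u\le\min\{x,d_j\}}\big\{r_ju+V_{j+1}(x-u)\big\},\qquad V_j(x)=\mathbb E\{v_j(x,D_j)\}. \tag{1}
$$

The set of optimal protection levels for fare class $j$ is

$$
\mathcal Y_j^*=\operatorname*{argmax}_{0\le y\le c}f_j(y),\qquad\text{where } f_j(y)=V_{j+1}(y)-r_jy. \tag{2}
$$

Each $V_j$ is concave and piecewise linear with integer breakpoints. KT take this standard fact as given, and we include its short proof in the appendix. It implies that $\mathcal Y_j^*=[L_j,U_j]$ for integers $L_j$ and $U_j$.

We call $g$ a subgradient of $F$ at $x$, and write $g\in\partial F(x)$, if $F(z)\le F(x)+g\,(z-x)$ for all $z\in[0,c]$. In particular, $y\in\mathcal Y_j^*$ means exactly that $r_j\in\partial V_{j+1}(y)$. Adding two subgradient inequalities shows that subgradients are decreasing: if $g\in\partial F(x)$, $g'\in\partial F(x')$ and $x<x'$, then $g\ge g'$.

## 4 Stochastic Approximation Method

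For protection levels $p\in\{0,\ldots,c\}^n$, a demand vector $d$ and $x\in[0,c]$, set $\rho_{n+1}=0$ and

$$
\rho_j(x,p,d)=\begin{cases}
\rho_{j+1}(x-d_j,p,d)&\text{if }p_j<x-d_j\\
r_j&\text{if }x-d_j\le p_j\le x\\
\rho_{j+1}(x,p,d)&\text{if }x<p_j.
\end{cases} \tag{3}
$$

Only the components $j,\ldots,n$ of $p$ and $d$ enter $\rho_j$. The step direction for fare class $j$ and its mean are

$$
s_j(y,p,d)=\rho_{j+1}(y,p,d)-r_j,\qquad \bar s_j(y,p)=\mathbb E\{s_j(y,p,D)\}.
$$

Every value of $\rho_{j+1}$ is a fare or zero, so $|s_j|\le r_n$. Let $\mathcal O(\cdot)$ round to a nearest integer, with a fixed rule for ties. The method of KT is the following.

**Algorithm 1**

**Step 1.** Choose $y^1\in[0,c]^n$ and set $k=1$. Throughout, write $p_j^k=\mathcal O(y_j^k)$, $p^k=(p_1^k,\ldots,p_n^k)$ and $p_{n+1}^k=0$.

**Step 2.** Observe a demand vector $D^k$. For $j=n,\ldots,1$, set

$$
y_j^{k+1}=\max\Big\{\min\big\{y_j^k+\alpha_j^k\,s_j(y_j^k,p^k,D^k),\,c\big\},\;p_{j+1}^{k+1}\Big\}. \tag{4}
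$$

**Step 3.** Replace $k$ by $k+1$ and repeat Step 2.

KT also take a positive part inside the minimum, which has no effect because $p_{j+1}^{k+1}\ge0$. They start from nested estimates with $y_n^1=0$, a restriction that we do not need.

Let $\mathcal F^k$ be generated by $y^1,D^1,\ldots,D^{k-1}$. As in KT, the conditional distribution of $D^k$ given $\mathcal F^k$ is that of $D$, and the step sizes $\alpha_j^k$ are positive and $\mathcal F^k$-measurable. Thus $y^k$ and $p^k$ are $\mathcal F^k$-measurable.

## 5 Convergence Proof

Section 5.1 shows that the mean step points toward $\mathcal Y_j^*$ when the later protection levels are optimal. Section 5.2 deduces convergence.

### 5.1 Preliminaries

**Lemma 1** *If $p_i\in\mathcal Y_i^*$ for all $i\ge j$, then $\mathbb E\{\rho_j(x,p,D)\}\in\partial V_j(x)$ for all $x\in[0,c]$.*

**Proof** We use backward induction, starting from the trivial case $j=n+1$. Fix $x$ and a possible value $d_j$ of $D_j$, and let

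$$
u=\min\big\{\max\{x-p_j,0\},\,d_j\big\},\qquad g=\mathbb E\{\rho_j(x,p,D)\mid D_j=d_j\}.
$$

Since the demands are independent, (3) reads as follows.

| Line of (3) | Seats sold | Seats left | Value of $g$ |
|---|---|---|---|
| first | $u=d_j$ | $x-u>p_j$ | $\mathbb E\{\rho_{j+1}(x-u,p,D)\}$ |
| second | $u=x-p_j$ | $x-u=p_j$ | $r_j$ |
| third | $u=0$ | $x-u<p_j$ | $\mathbb E\{\rho_{j+1}(x-u,p,D)\}$ |

The induction hypothesis and $r_j\in\partial V_{j+1}(p_j)$ show that $g\in\partial V_{j+1}(x-u)$ in every row. Since subgradients are decreasing, $g\le r_j$ in the first row and $g\ge r_j$ in the third. Hence every row satisfies the complementary slackness condition $(r_j-g)(w-u)\le0$ for all $w\in[0,d_j]$.

For any $z\in[0,c]$ and $0\le w\le\min\{z,d_j\}$, it follows that

$$
\begin{aligned}
r_jw+V_{j+1}(z-w)&\le r_ju+V_{j+1}(x-u)+g\,(z-x)+(r_j-g)(w-u)\\
&\le r_ju+V_{j+1}(x-u)+g\,(z-x).
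\end{aligned} \tag{5}
$$

As $u$ is feasible in (1), maximizing over $w$ gives $v_j(z,d_j)\le v_j(x,d_j)+g\,(z-x)$. Averaging over $d_j$ completes the induction. □

Let $\sigma_j(y)$ equal $1$ if $y>U_j$, $-1$ if $y<L_j$, and $0$ otherwise. Let $\delta>0$ be the smallest absolute value of a nonzero slope among the finitely many linear pieces of $f_1,\ldots,f_n$. Such a slope exists because $f_n(y)=-r_ny$.

**Corollary 2** *If $p_i\in\mathcal Y_i^*$ for all $i>j$, then*

$$
\sigma_j(y)\,\bar s_j(y,p)\le-\delta\qquad\text{for all }y\in[0,c]\setminus\mathcal Y_j^*. \tag{6}
$$

*Furthermore, $U_{j+1}\le U_j$ for all $j<n$.*

**Proof** Lemma 1 gives $\bar s_j(y,p)\in\partial f_j(y)$. A subgradient at $y>U_j$ is at most the slope just to the left of $y$, which is negative. A subgradient at $y<L_j$ is at least the slope just to the right of $y$, which is positive. This proves (6).

Now take $p=(U_1,\ldots,U_n)$. The second line of (3) gives $\bar s_j(U_{j+1},p)=r_{j+1}-r_j\ge0$, so (6) rules out $U_{j+1}>U_j$. □

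### 5.2 Convergence of Algorithm 1

We use the fact that a martingale $\{M^k\}_k$ with $\sup_k\mathbb E\{(M^k)^2\}<\infty$ converges to a finite limit w.p.1; see Chapter 12 of Williams (1991). The next result is Proposition 5 of KT.

**Proposition 3** *Suppose that $\sum_k\alpha_j^k=\infty$ and $\sum_k(\alpha_j^k)^2<\infty$ w.p.1 for every $j$. Then the iterates of Algorithm 1 satisfy $\operatorname{dist}(y_j^k,\mathcal Y_j^*)\to0$ w.p.1 for every $j$.*

**Proof** Fix $j$ and assume the result for all $i>j$, which is no assumption when $j=n$. Write

$$
\alpha^k=\alpha_j^k,\qquad s^k=s_j(y_j^k,p^k,D^k),\qquad e^k=\operatorname{dist}(y_j^k,\mathcal Y_j^*),
$$

and define the signed noise $\xi^k=\sigma_j(y_j^k)\,[s^k-\bar s_j(y_j^k,p^k)]$.

**Part 1. The noise series converges.** We have $\mathbb E\{\xi^k\mid\mathcal F^k\}=0$ and $|\xi^k|\le2r_n$. For each positive integer $N$, the partial sums of

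$$
\sum_k\alpha^k\xi^k\,\mathbf 1\Big(\textstyle\sum_{l\le k}(\alpha^l)^2\le N\Big)
$$

form a martingale with second moments at most $4r_n^2N$, so they converge w.p.1. On almost every path, there is an $N$ for which all the indicators equal one. Therefore, w.p.1, the tails $T^k=\sum_{l\ge k}\alpha^l\xi^l$ exist and tend to zero. Fix a path on which this conclusion, the step size conditions and the induction hypothesis all hold.

**Part 2. The distance satisfies a scalar recursion.** The intervals $\mathcal Y_i^*$ have integer end points, so the induction hypothesis gives $p_i^k\in\mathcal Y_i^*$ for all $i>j$ and all large $k$. For such $k$, Corollary 2 gives $p_{j+1}^{k+1}\le U_j$, which is also trivially true when $j=n$. Lowering a point to $c$, or raising it to a level that is at most $U_j$, cannot increase its distance to $[L_j,U_j]$. Thus (4) yields

$$
e^{k+1}\le\operatorname{dist}(y_j^k+\alpha^ks^k,\,\mathcal Y_j^*).
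$$

If the closed segment from $y_j^k$ to $y_j^k+\alpha^ks^k$ meets $\mathcal Y_j^*$, then the right side is at most $r_n\alpha^k$. Otherwise, the segment lies on one side of $\mathcal Y_j^*$ and the right side equals $e^k+\alpha^k\sigma_j(y_j^k)s^k$. By (6), we obtain for all large $k$ that

$$
e^{k+1}\le\max\big\{r_n\alpha^k,\;e^k-\delta\alpha^k+\alpha^k\xi^k\big\}. \tag{7}
$$

**Part 3. The recursion forces the distance to zero.** Let $W^k=e^k+T^k$ and fix $\epsilon>0$. Add $T^{k+1}$ to both sides of (7). Since $\alpha^k\xi^k+T^{k+1}=T^k$ and $r_n\alpha^k+T^{k+1}\to0$, there is a $K$ such that $W^{k+1}\le\max\{\epsilon,\,W^k-\delta\alpha^k\}$ for all $k\ge K$. Iterating gives

$$
W^{k+1}\le\max\Big\{\epsilon,\;W^K-\delta\sum_{l=K}^k\alpha^l\Big\}.
$$

The sum diverges, so the right side is eventually $\epsilon$. As $T^k\to0$, we have $\limsup_k e^k\le\epsilon$. Since $\epsilon$ is arbitrary, $e^k\to0$. □

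By the rounding observation at the start of Part 2, Proposition 3 also gives the consequence noted by KT: w.p.1, all the rounded protection levels $p_j^k$ are optimal after finitely many iterations.

## 6 Conclusions

We proved the convergence theorem of KT in full from two inequalities. Inequality (5) supplies the subgradient property, and with it the drift toward the optimal set and the nesting that the truncation requires. Inequality (7) turns this drift into convergence on each sample path. Square summability of the step sizes serves only to make the step sizes vanish and the noise series converge.

## A Appendix: Shape of the Value Functions

We show by backward induction that each $V_j$ is concave and is affine on $[m,m+1]$ for $m=0,\ldots,c-1$. The proof of Lemma 1 uses neither property, so we may apply it here.

The claim holds for $V_{n+1}=0$. If it holds for $V_{j+1},\ldots,V_{n+1}$, then each $f_i$ with $i\ge j$ has an integer maximizer $p_i$. By Lemma 1, $V_j$ has a subgradient at every point of $[0,c]$, so it is concave. Taking $z=x$ in (5) shows that

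$$
v_j(x,d_j)=r_ju+V_{j+1}(x-u),\qquad\text{where }u=\min\big\{\max\{x-p_j,0\},\,d_j\big\}.
$$

As $x$ ranges over $[m,m+1]$, either $u$ or $x-u$ is a constant integer. Hence $v_j(\cdot,d_j)$ is affine on this interval, and so is its average $V_j$. □

## References

Bhandari, J. and Russo, D. (2019), 'Global optimality guarantees for policy gradient methods', arXiv:1906.01786.

Brumelle, S. L. and McGill, J. I. (1993), 'Airline seat allocation with multiple nested fare classes', *Operations Research* 41, 127–137.

Derman, C. and Sacks, J. (1959), 'On Dvoretzky's stochastic approximation theorem', *Annals of Mathematical Statistics* 30, 601–606.

Dvoretzky, A. (1956), 'On stochastic approximation', *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, Vol. I, 39–55.

Huh, W. T. and Rusmevichientong, P. (2014), 'Online sequential optimization with biased gradients: Theory and applications to censored demand', *INFORMS Journal on Computing* 26, 150–159.

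Kunnumkal, S. and Topaloglu, H. (2007), 'A stochastic approximation method for the revenue management problem on a single flight leg with discrete demand distributions', manuscript, Cornell University, February 16. A journal version appeared in *Mathematical Methods of Operations Research* 70 (2009), 477–504. Our numbering and comparisons refer to the manuscript.

Kunnumkal, S. and Topaloglu, H. (2008), 'Using stochastic approximation methods to compute optimal base-stock levels in inventory control problems', *Operations Research* 56, 646–664.

Law, K., Walton, N. and Yang, S. (2022), 'Exponential concentration in stochastic approximation', arXiv:2208.07243.

Rockafellar, R. T. (1970), *Convex Analysis*, Princeton University Press.

Talluri, K. T. and van Ryzin, G. J. (2004), *The Theory and Practice of Revenue Management*, Kluwer.

van Ryzin, G. and McGill, J. (2000), 'Revenue management without forecasting or optimization: An adaptive algorithm for determining airline seat protection levels', *Management Science* 46, 760–775.

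Williams, D. (1991), *Probability with Martingales*, Cambridge University Press.
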